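\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title[Large deviations for drift estimators]
{Large deviations for drift estimators of asymptotically homogeneous diffusions}
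\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a full large deviation principle for the maximum likelihood estimator of a multidimensional drift parameter in stable elliptic diffusions whose coefficients, after a regular change of space and time, have radial limits at infinity. Neither reversibility nor an explicit Laplace transform is needed. The class contains, in every dimension, all diffusions with constant nondegenerate noise and a polynomial drift whose leading part is asymptotically stable. It also contains the Cox-Ingersoll-Ross, Wright-Fisher, CKLS and A\"it-Sahalia models in explicit parameter ranges. We treat smooth identifiable compact families of stable drifts and, when far excursions take negligible time, nondegenerate affine families. The rate function combines a principal eigenvalue with the cost of one last excursion towards the boundary. When far excursions take negligible time, as in all the models just listed, deleting the last one gives an estimator with the same limit laws and a rate function which is at least as large.
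\end{abstract}

\maketitle

\section{Introduction}

Let $(X_t)$ be a diffusion in an open set $E\subset\dR^d$, solving
\begin{equation}\label{sdeX}
\mathrm{d}X_t=\beta_\theta(X_t)\dd t+\Sigma(X_t)\dd B_t
\end{equation}
from a fixed point $X_0$. Here $(B_t)$ is a $d$-dimensional Brownian motion, the matrix $\Sigma$ is known and invertible, and $\theta\in\Theta\subset\dR^p$ is unknown. Given the path on $[0,T]$, the maximum likelihood estimator (MLE) $\wh\theta_T$ maximises over $\eta\in\Theta$ the quantity
\begin{equation}\label{contrast}
\int_0^T\beta_\eta^*(\Sigma\Sigma^*)^{-1}(X_t)\dd X_t-\frac12\int_0^T|\Sigma^{-1}\beta_\eta|^2(X_t)\dd t.
\end{equation}
Consistency and asymptotic normality hold in wide classes of ergodic models, see Kutoyants \cite{Kut}. Large deviation principles (LDP), on the other hand, have been found one model at a time. The Ornstein-Uhlenbeck process was treated by Florens-Landais and Pham \cite{FLP} and, with a shift, by Bercu and Richou \cite{BR}. Zani \cite{Z} dealt with one parameter of the Cox-Ingersoll-Ross (CIR) process, and Demni and Zani \cite{DZa} with the Jacobi process.

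Our starting point is the LDP of du Roy de Chaumaray \cite{dR} for the joint MLE of both drift parameters of the ergodic CIR process. It has two unexpected features. The rate function is a minimum of two functions. Moreover, each of the two is the rate function of an estimator obtained by deleting a terminal term from the MLE, so that the deletion improves the MLE. A related comparison for Gaussian autoregressions appears in \cite{BGR}.

These works rely on exactly solvable models. The general theory of Donsker and Varadhan \cite{DV} does not replace the explicit formulas, because the integrands in \eqref{contrast} grow at precisely the rate at which a Lyapunov function confines the process. The weighted LDP of Ferr\'e and Stoltz \cite{FS} requires strictly slower growth, and faster growth changes the speed, see Bazhba, Blanchet, Laeven and Zwart \cite{BBLZ}. Ge \cite{Ge} recently reached the critical growth for one scalar functional, the entropy production, which has a convex rate function. For the MLE one needs vector functionals, whose rate functions are in general not convex. We know of no earlier LDP for the MLE at critical growth outside solvable models.

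We obtain such an LDP for stable elliptic diffusions which are asymptotically homogeneous, in the sense of hypotheses (H1)--(H3) below, with a parametrisation of type (A) or (C). For instance, let $\Sigma$ be constant and let $\beta_\theta$ be a polynomial vector field on $\dR^d$ whose part of highest degree is asymptotically stable. Then the joint MLE of all its coefficients satisfies an LDP with a good rate function, which we identify.

Both features of \cite{dR} turn out to be general. A deviation is produced by a long stretch of path that ends near the centre of $E$, followed by one unfinished excursion towards the boundary. In dimension one there are two ends to choose from, which explains the minimum. If far excursions take negligible time, removing the last one from the data never lowers the rate function, and it can raise a finite value to infinity. We also give a smooth ergodic model, violating only (H3), in which the MLE satisfies no LDP with speed $T$.

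Several of our tools have precedents. Superadditivity for paths ending in a small set goes back to work on Markov additive processes, see Ney and Nummelin \cite{NN}. It was used at discontinuities of a fluid limit by Dupuis and Ellis \cite{DE}. Exhaustion by bounded domains identifies rate functions in \cite{IR} and \cite{Ge}, and the latter also uses Harnack's inequality to change the starting point. Far excursions are treated as small noise problems in \cite{BBLZ}. The effect of terminal terms in Gaussian models is studied in \cite{BR} and \cite{JPS}.

Section 2 states the results. Section 3 collects estimates on a time-changed process, and Section 4 relates its paths ending near the origin to a principal eigenvalue. Section 5 proves the LDPs for additive functionals, and Section 6 those for the estimators. Appendices A to C contain the examples, the technical lemmas and the counterexample.

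\section{Main results}

We first put \eqref{sdeX} in a normal form. A map $h$ from $\dR^d$ to a Banach space is called \emph{conical} if it is locally Lipschitz and $h(r\omega)$ has a limit $h^\infty(\omega)$ as $r\to\infty$, uniformly in $|\omega|=1$. We set $h^\infty(y)=h^\infty(y/|y|)$ for $y\ne0$. A conical map has a relatively compact range, and $h^\infty$ is continuous.

Choose a $C^2$ diffeomorphism $\Phi:E\to\dR^d$ with $\Phi(X_0)=0$ and a positive function $\tau$ on $\dR^d$, both independent of the parameter. By It\^o's formula, $Y=\Phi(X)$ solves an equation that we write as
\begin{equation}\label{sdeY}
\mathrm{d}Y_t=\frac{b_\theta(Y_t)}{\tau(Y_t)}\dd t+\frac{\sigma(Y_t)}{\sqrt{\tau(Y_t)}}\dd B_t,\qquad Y_0=0.
\end{equation}
The true parameter $\theta$ is fixed, and $b=b_\theta$. Our hypotheses on the process are the following.
\begin{itemize}
\item[(H1)] The maps $b$, $\sigma$, $\sigma^{-1}$ and $\tau$ are conical.
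\item[(H2)] There is a positive function $V\in C^2(\dR^d\setminus\{0\})$, homogeneous of degree one, such that $b^\infty\cdot\nabla V<0$.
\item[(H3)] As $r\to\infty$, $-r^{-1}\log\tau(r\omega)$ has a finite limit $\chi(\omega)$, uniformly in $|\omega|=1$.
\end{itemize}
The function $\chi$ is continuous and nonnegative. We extend it to $\dR^d$ by $\chi(r\omega)=r\chi(\omega)$. The condition $\tau^\infty=0$ is what we mean by saying that far excursions take negligible time. The parametrisation is of one of two types.
\begin{itemize}
\item[(A)] $\Theta=\dR^p$, the map $\eta\mapsto b_\eta$ is affine, each $b_\eta$ is conical, $b_\eta\ne b_\theta$ almost everywhere when $\eta\neq\theta$, and $\tau^\infty=0$.
\item[(C)] $\Theta$ is a compact subset of a smooth bounded open set $O$. The map $y\mapsto(\eta\mapsto b_\eta(y))$ is conical with values in the Sobolev space $H^j(O)^d$, for some integer $j>p/2$. The drifts $b_\eta$, $\eta\in\Theta$, are distinct and each of them satisfies (H2).
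\end{itemize}
When $d=1$ we take $\sigma>0$ and put
$$m_\pm(\eta)=\mp\,b^\infty_\eta(\pm1)/\sigma^\infty(\pm1),\qquad \chi_\pm=\sigma^\infty(\pm1)\,\chi(\pm1).$$
Then (H2) says that $m_+(\theta)$ and $m_-(\theta)$ are positive.

\begin{prop}\label{examples}
In the following cases, $\Phi$ and $\tau$ can be chosen so that \textup{(H1)--(H3)} hold with $\tau^\infty=0$.

\textup{(i)} $E=\dR^d$, $\Sigma$ is constant, the $\beta_\eta$ are polynomial of degree at most $k$, where $k\ge1$, and $\theta$ is stable. Here $\eta$ is called stable if the origin is asymptotically stable for the flow of the homogeneous part of degree $k$ of $\beta_\eta$. In this case $\chi=0$. Condition \textup{(A)} holds if $\eta\mapsto\beta_\eta$ is affine and injective on $\Theta=\dR^p$. Condition \textup{(C)} holds if this map is smooth near a compact set $\Theta$ of stable parameters and injective on $\Theta$.

\textup{(ii)} The model is one of those below and $m_\pm(\theta)>0$. Here $E=(0,1)$ in the second line and $E=(0,\infty)$ otherwise. Condition \textup{(A)} holds.
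$$\footnotesize
\begin{array}{l|c|c|c|c|c}
&\beta_\eta(x)&\Sigma(x)&m_-(\eta)&m_+(\eta)&(\chi_-,\chi_+)\\ \hline
\textup{CIR}&\eta_1+\eta_2x&2\sqrt x&\eta_1/2-1&-\eta_2/2&(2,0)\\
\textup{Wright-Fisher}&(\eta_1+\eta_3x)(1-x)-\eta_2x&\sqrt{x(1-x)}&\eta_1-1/2&\eta_2-1/2&(1,1)\\
\textup{CKLS}&\eta_1+\eta_2x&x^\nu,\ \frac12<\nu<1&\eta_1&-\eta_2&(0,0)\\
\textup{A\"it-Sahalia}&\eta_1/x+\eta_2+\eta_3x+\eta_4x^2&x^\nu,\ 0<\nu<\frac32&\eta_1&-\eta_4&(0,0)
\end{array}$$
\end{prop}

\begin{proof}
The verification is in Appendix A.
\end{proof}

Let $\cH$ be a separable Hilbert space, and let $f:\dR^d\to\cH$ and $g:\dR^d\to L(\dR^d,\cH)$ be conical. We study the additive functional
\begin{equation}\label{defF}
F_T=\int_0^T\frac{f(Y_t)}{\tau(Y_t)}\dd t+\int_0^T\frac{g(Y_t)}{\sqrt{\tau(Y_t)}}\dd B_t.
\end{equation}
For $\lambda\in\cH$, set
$$\cL=\tfrac12\operatorname{tr}(\sigma\sigma^*\nabla^2)+b\cdot\nabla,\qquad
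\cL_\lambda=\cL+(\sigma g^*\lambda)\cdot\nabla+\langle\lambda,f\rangle+\tfrac12|g^*\lambda|^2.$$
Let $\Lambda^{(n)}(\lambda)$ be the principal Dirichlet eigenvalue of $\tau^{-1}\cL_\lambda$ in $\{|y|<n\}$, that is, the eigenvalue with a positive eigenfunction \cite[Chapter 3]{Pin}. Define
\begin{equation}\label{defLambda}
\Lambda(\lambda)=\sup_{n}\Lambda^{(n)}(\lambda),\qquad
\Lambda^*(w,t)=\sup\bigl\{\langle\lambda,w\rangle-\rho t:\ \lambda\in\cH,\ \rho\in\dR,\ \Lambda(\lambda)\le\rho\bigr\}.
\end{equation}
Thus $\Lambda^*(\cdot,1)$ is the Fenchel-Legendre transform of $\Lambda$, and $\Lambda^*(w,t)=+\infty$ for $t<0$. Adding a term $h(Y_T)-h(Y_0)$ to $\langle\lambda,F_T\rangle$ conjugates the operator by $e^h$. Such terms can therefore be ignored when computing $\Lambda$.

Put $u_\eta=\sigma^{-1}(b_\eta-b_\theta)$. The difference between the values of \eqref{contrast} at $\eta$ and at $\theta$ is
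$$\ell_T(\eta)=\int_0^T\frac{u_\eta(Y_t)}{\sqrt{\tau(Y_t)}}\cdot\mathrm{d}B_t-\frac12\int_0^T\frac{|u_\eta(Y_t)|^2}{\tau(Y_t)}\dd t.$$
The random function $\ell_T$ has the form \eqref{defF}. Under (A), $\cH$ is the space of polynomials of degree at most two in $\eta$. Under (C), it is $H^j(O)$, a Banach algebra which embeds in $C(\overline O)$. We write
$$\cM_\eta=\{w\in\cH:\ w(\eta)\ge w(\eta')\text{ for all }\eta'\in\Theta\}.$$
We fix any measurable rule for choosing a maximiser, with value $0$ if there is none. Under (A), the score $\nabla\ell_T(\eta)$ also has the form \eqref{defF}, with $\cH=\dR^p$, and we call $\Lambda_\eta$ its function $\Lambda$. The speed of every LDP below is $T$.

\subsection{A simplified estimator}
We discard the observations made after the last visit to a large ball. Let
$$\gamma_T=\sup\{t\le T:\ |Y_t|\le\sqrt T\},\qquad \wt\theta_T=\wh\theta_{\gamma_T}.$$

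\begin{thm}\label{thmS}
Assume \textup{(H1)}, \textup{(H2)} and $\tau^\infty=0$.

\textup{(i)} For every functional \eqref{defF}, $F_{\gamma_T}/T$ satisfies an LDP in $\cH$ with the good convex rate function $\wt R=\Lambda^*(\cdot,1)$.

\textup{(ii)} Assume also \textup{(A)} or \textup{(C)}, and take $F=\ell$. Then $\wt\theta_T$ satisfies an LDP with good rate function $\wt I(\eta)=\inf_{\cM_\eta}\wt R$. Under \textup{(A)},
$$\wt I(\eta)=-\inf_{\lambda\in\dR^p}\Lambda_\eta(\lambda).$$
Moreover $\dP(\wt\theta_T\ne\wh\theta_T)=O(e^{-c\sqrt T})$ for some $c>0$.
\end{thm}

\begin{proof}
Part (i) is proved in Section 5 and part (ii) in Section 6.
\end{proof}

By the last assertion, $\wt\theta_T$ and $\wh\theta_T$ have the same limit laws under any normalisation.

\subsection{Large deviations for the MLE}
An \emph{excursion} is a path $\varphi\in H^1([0,q];\dR^d)$, with $q\ge0$, such that $\varphi(0)=0$ and $\varphi(s)\neq0$ for $0<s\le q$. Its control is
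$$v_\varphi=\sigma^\infty(\varphi)^{-1}\bigl(\dot\varphi-b^\infty(\varphi)\bigr).$$
Its cost, its contribution to the functional and its duration in real time are
\begin{gather*}
\cC(\varphi)=\frac12\int_0^q|v_\varphi|^2\dd s+\chi(\varphi(q)),\\
w(\varphi)=\int_0^q\bigl(f^\infty(\varphi)+g^\infty(\varphi)v_\varphi\bigr)\dd s,\qquad
t(\varphi)=\int_0^q\tau^\infty(\varphi)\dd s.
\end{gather*}
The first term of the cost is a Freidlin-Wentzell action. The second one is the price of being at the end of the excursion exactly at time $T$, when the process may stay there only for an exponentially short time.

\begin{thm}\label{thmF}
Assume \textup{(H1)--(H3)}. For every functional \eqref{defF}, $F_T/T$ satisfies an LDP in $\cH$ with good rate function
$$R(w)=\inf_\varphi\Bigl\{\cC(\varphi)+\Lambda^*\bigl(w-w(\varphi),1-t(\varphi)\bigr)\Bigr\},$$
where the infimum is over all excursions.
\end{thm}

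\begin{thm}\label{thmMLE}
Assume \textup{(H1)--(H3)} and either \textup{(A)} or \textup{(C)}, and take $F=\ell$. Then $\wh\theta_T$ satisfies an LDP with good rate function
$$I(\eta)=\inf_{w\in\cM_\eta}R(w),$$
which vanishes only at $\theta$. If $\tau^\infty=0$, then $I\le\wt I$. Under \textup{(A)}, writing $w_\eta(\varphi)$ for the contribution of $\varphi$ to the score at $\eta$,
\begin{equation}\label{Iaffine}
I(\eta)=\inf_\varphi\,\sup_{\lambda\in\dR^p}\bigl\{\cC(\varphi)-\lambda\cdot w_\eta(\varphi)-\Lambda_\eta(\lambda)\bigr\}.
\end{equation}
\end{thm}

\begin{proof}
Theorem \ref{thmF} is proved in Section 5. Theorem \ref{thmMLE} and its two corollaries below are proved in Section 6.
\end{proof}

In dimension one, each end of the interval becomes a single explicit constraint on $\lambda$.

\begin{cor}\label{cor1}
Let $d=1$, and assume \textup{(H1)--(H3)} and \textup{(A)}. Then
$$I=\min(I_+,I_-),\qquad I_\pm(\eta)=-\inf_{\lambda\in\cD_\pm(\eta)}\Lambda_\eta(\lambda),$$
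where $\cD_\pm(\eta)$ is the set of $\lambda\in\dR^p$ for which $\mu=-\lambda\cdot\nabla m_\pm$ satisfies
\begin{equation}\label{constraint}
\max\bigl(\mu-m_\pm(\theta)-\chi_\pm,\,0\bigr)^2\le m_\pm(\theta)^2-2\mu\,m_\pm(\eta).
\end{equation}
\end{cor}

\begin{rem}
For the CIR process, write $\theta=(a,b)$ and $\eta=(\alpha,\beta)$ as in \cite{dR}. The eigenvalue is that of a radial harmonic oscillator. When both radicands are positive,
$$-\Lambda_\eta(\lambda)=\frac{\lambda_1\beta+\lambda_2\alpha+ab}{4}+\frac{\mathsf d(1+\mathsf f)}2,$$
where $\mathsf d=\sqrt{b^2+2\lambda_2\beta}$ and $2\mathsf f=\sqrt{(a-2)^2+2\lambda_1(\alpha-2)}$. The two constraints are $\lambda_2\le\mathsf d-b$ and $-\lambda_1\le2\mathsf f+a+2$. They become active at the thresholds $\beta=b/3$ and $\alpha=\alpha_a$ of \cite{dR}. They also give $I(2,0)=-b$ and $I(0,0)=-\frac b4(4-a+\sqrt{a^2+16})$, as found there. Without the term $\chi$, the last value would be $-b$.
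\end{rem}

\begin{rem}
The function $R$ need not be convex. For the CIR process, the rate function of $(X_T,\log X_T)/T$ is finite exactly on two half-axes, since $X_T$ cannot be both large and small. Accordingly, the limiting cumulant generating function in \cite[Proposition 4.1]{dR} is not differentiable where its two main branches meet, and the G\"artner-Ellis theorem does not yield the lower bound of \cite[Lemma 6.1]{dR}. Our proofs do not use that lemma.
\end{rem}

The next result shows that the gain from the simplified estimator can be infinite, in every dimension. For $d=1$ and $U(x)=x^2/2$, it gives the linear branch $I(\eta)=\theta-2\eta$ of \cite{FLP}.

\begin{cor}\label{cor2}
Let $U$ be a nonconstant polynomial on $\dR^d$ such that $\Delta U\ge0$ and whose homogeneous part of highest degree is positive away from $0$. Let $\mathrm{d}X_t=-\theta\nabla U(X_t)\dd t+\mathrm{d}B_t$, with $\theta>0$ and $\Theta=\dR$. For every $\eta<0$, we have $\wt I(\eta)=+\infty$, whereas $I(\eta)$ is the bottom of the spectrum in $L^2(\dR^d)$ of
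$$\tfrac12\bigl(-\Delta+(\theta-2\eta)^2|\nabla U|^2+(\theta-2\eta)\Delta U\bigr).$$
\end{cor}

Finally, (H3) cannot be dropped from Theorem \ref{thmMLE}.

\begin{prop}\label{counter}
There is a model with $d=p=1$ and smooth coefficients, satisfying \textup{(H1)}, \textup{(H2)} and \textup{(A)}, in which $\wh\theta_T$ satisfies no LDP with speed $T$.
\end{prop}

\begin{proof}
The model is constructed in Appendix C.
\end{proof}

\section{Some estimates for the time-changed process}

From now on (H1) and (H2) are in force. The letters $c$ and $C$ denote positive constants which may change from line to line. Let $W$ be a Brownian motion, and set
\begin{gather*}
\mathrm{d}Z_s=b(Z_s)\dd s+\sigma(Z_s)\dd W_s,\\
G_s=\int_0^sf(Z_r)\dd r+\int_0^sg(Z_r)\dd W_r,\qquad A_s=\int_0^s\tau(Z_r)\dd r.
\end{gather*}
All the coefficients are now bounded. We write $\Xi_s=(G_s,A_s)$, with values in $\cK=\cH\times\dR$. Under $\dP_z$ the process starts from $z$, and $\dP=\dP_0$. Lemma \ref{occ} below shows that $A_\infty=\infty$ almost surely. If $S$ is the inverse function of $A$, we may therefore realise the solution of \eqref{sdeY} and its functional as $(Y_t,F_t)=(Z_{S_t},G_{S_t})$. In particular, $Y$ does not explode.

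We use two standard inequalities. If $M$ is a continuous local martingale in a Hilbert space, with $M_0=0$ and scalar quadratic variation $[M]$, then
\begin{equation}\label{mart}
\dP\bigl(\exists s:\ \|M_s\|\ge r,\ [M]_s\le a\bigr)\le2e^{-r^2/(2a)}.
\end{equation}
Indeed, $\cosh(\kappa\|M\|)e^{-\kappa^2[M]/2}$ is a supermartingale by It\^o's formula, and one takes $\kappa=r/a$; compare \cite{Pinelis}. Next, let $\dQ$ be obtained from $\dP_z$ by a Girsanov transformation giving $W$ the drift $(v_s)$, which we call a control. Its relative entropy is $\frac12\dE_\dQ\int|v_s|^2\dd s$. Hence, for every event $D$ with $\dQ(D)>0$,
\begin{equation}\label{entropy}
\log\dP_z(D)\ge-\frac{1}{\dQ(D)}\Bigl(\frac12\,\dE_\dQ\int|v_s|^2\dd s+\log2\Bigr).
\end{equation}

\begin{lem}\label{occ}
Let $k\ge0$ be continuous and not identically zero. For all $s,t\ge0$ and $z\in\dR^d$,
$$\dP_z\Bigl(\int_0^sk(Z_r)\dd r\le t\Bigr)\le e^{C(1+|z|+t)-cs}.$$
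Moreover, $Z$ is positive recurrent and $\sup_T\dE\,e^{c|Y_T|}<\infty$.
\end{lem}

Taking $k=\tau$ gives, for every $K>0$,
\begin{equation}\label{clock}
\dP(S_T>KT)\le e^{C(1+T)-cKT}.
\end{equation}

\begin{lem}\label{tight}
Put $Z^T(s)=Z_{sT}/T$ and $\Xi^T(s)=\Xi_{sT}/T$. For every $K>0$, the laws of $(Z^T,\Xi^T)$ under $\dP$ are exponentially tight in $C([0,K];\dR^d\times\cK)$.
\end{lem}

\begin{lem}\label{steer}
For all $h\ge1$ and $|z|\le h$, we have $\dP_z(|Z_h|\le1,\ \|\Xi_h\|\le Ch)\ge e^{-Ch}$.
\end{lem}

\begin{lem}\label{nondeg}
Suppose that $\tau^\infty=0$. If $k\ge0$ is continuous and positive almost everywhere, then
$$\lim_{\delta\to0}\,\limsup_{T\to\infty}\frac1T\log\dP\Bigl(\int_0^{S_T}k(Z_s)\dd s\le\delta T\Bigr)=-\infty.$$
\end{lem}

\begin{proof}
These four lemmas are proved in Appendix B.
\end{proof}

The next lemma delays a path by making it wait near its starting point. It will turn estimates averaged over time into estimates at one given time. We write $D^r$ for the open $r$-neighbourhood of a set $D$.

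\begin{lem}\label{delay}
For all $t\ge1$, $h\ge1$, $r>0$, $|y|\le1$ and all Borel sets $D\subset\cH$ and $N\subset\dR^d$,
$$\dP_0(F_t\in D,\ Y_t\in N)\le e^{Ch}\Bigl(\dP_y(F_{t+h}\in D^{2r},\ Y_{t+h}\in N)+e^{-cr^2/h}\Bigr).$$
The same bound holds with $(\Xi,Z)$ in place of $(F,Y)$.
\end{lem}

\begin{proof}
Let $\zeta$ be the exit time of $Y$ from $\{|x|<2\}$. For a bounded Borel function $\psi\ge0$, put
$$\Psi(a,x)=\dE_x\bigl[\psi(1-a+\zeta\wedge a,\,Y_{\zeta\wedge a})\bigr].$$
If $\psi$ is continuous, $\Psi$ is a nonnegative classical solution of $\partial_a\Psi=\tau^{-1}\cL\Psi$ in the cylinder $(0,\infty)\times\{|x|<2\}$. There the operator is uniformly elliptic with Lipschitz coefficients. By the parabolic Harnack inequality \cite{KS}, $\Psi(a,x)\le C\Psi(a',x')$ whenever $a\ge1$, $1\le a'-a\le2$ and $|x|,|x'|\le1$. Applying this $\lfloor h\rfloor$ times gives
\begin{equation}\label{harnack}
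\Psi(1,0)\le e^{Ch}\,\Psi(1+h,y).
\end{equation}
Both sides are integrals of $\psi$ against finite measures, so \eqref{harnack} extends to Borel $\psi$.

Take $\psi(s,x)=\dP_x(F_{t-s}\in D^r,\ Y_{t-s}\in N)$ for $0\le s\le1$, and $\psi(s,x)=0$ for $s<0$. The strong Markov property at $\zeta\wedge1$ and at $\zeta\wedge(1+h)$ gives
\begin{align*}
\dP_0(F_t\in D,\ Y_t\in N)&\le\Psi(1,0)+\dP_0(\|F_{\zeta\wedge1}\|\ge r),\\
\Psi(1+h,y)&\le\dP_y(F_{t+h}\in D^{2r},\ Y_{t+h}\in N)+\dP_y(\|F_{\zeta\wedge(1+h)}\|\ge r).
\end{align*}
The integrands of $F$ are bounded before $\zeta$. By \eqref{mart}, the last term of each line is thus at most $e^{Ch-cr^2/h}$. This proves the bound. The statement for $(\Xi,Z)$ is the special case in which the clock of \eqref{sdeY} is identically one.
\end{proof}

\section{The principal eigenvalue and paths ending near the origin}

\begin{prop}\label{pinned}
There is a convex lower semicontinuous function $J:\cK\to[0,\infty]$ such that, for every $\xi\in\cK$,
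\begin{gather}
\liminf_{s\to\infty}\frac1s\log\inf_{|z|\le1}\dP_z\bigl(\|\Xi_s/s-\xi\|<\delta,\ |Z_s|\le1\bigr)\ge-J(\xi)\quad\text{for all }\delta>0,\label{pinL}\\
\lim_{\delta\to0}\,\limsup_{s\to\infty}\frac1s\log\dP\bigl(\|\Xi_s/s-\xi\|<\delta,\ |Z_s|\le\delta s\bigr)\le-J(\xi).\label{pinU}
\end{gather}
\end{prop}

\begin{proof}
Call $p_s(\xi,\delta)$ the infimum in \eqref{pinL}. The Markov property gives
\begin{equation}\label{super}
p_{s+s'}\Bigl(\frac{s\xi+s'\xi'}{s+s'},\delta\Bigr)\ge p_s(\xi,\delta)\,p_{s'}(\xi',\delta).
\end{equation}
Fix $s_0>0$, and write $s=ns_0+h$ with $n$ an integer and $1\le h<1+s_0$. By \eqref{super} and Lemma \ref{steer}, $p_s(\xi,2\delta)\ge p_{s_0}(\xi,\delta)^ne^{-Ch}$ for large $s$. Therefore
$$\liminf_{s\to\infty}\frac1s\log p_s(\xi,2\delta)\ge\sup_{s_0>0}\frac1{s_0}\log p_{s_0}(\xi,\delta).$$
It follows that the lower and upper limits of $s^{-1}\log p_s(\xi,\delta)$ decrease to a common value as $\delta\to0$. We call it $-J(\xi)$, and \eqref{pinL} holds. By construction $J$ is lower semicontinuous. It is midpoint convex by \eqref{super}, hence convex.

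For \eqref{pinU}, first bring the path back to the unit ball by Lemma \ref{steer} with $h=\delta s$. Then change its starting point by Lemma \ref{delay} with $h=1$ and $r=\delta s$. For large $s$, the probability in \eqref{pinU} is thus at most
$$e^{C\delta s+C}\Bigl(p_{(1+\delta)s+1}(\xi,C_\xi\delta)+e^{-c\delta^2s^2}\Bigr),$$
where $C_\xi$ does not depend on $s$ or $\delta$. Let $s\to\infty$ and then $\delta\to0$.
\end{proof}

For $s>0$, set $\bar J(s,\xi)=sJ(\xi/s)$. Set also $\bar J(0,0)=0$, and $\bar J(0,\xi)=+\infty$ for $\xi\ne0$.

\begin{prop}\label{eigen}
The function $\Lambda$ is convex and lower semicontinuous, and
$$\Lambda^*(\xi)=\min_{s\ge0}\bar J(s,\xi)\qquad\text{for all }\xi=(w,t)\in\cK.$$
\end{prop}

\begin{proof}
Comparing \eqref{pinL} with \eqref{mart} and with Lemma \ref{occ}, we get
$$J(\xi)\ge c\|\xi\|^2-C,\qquad J(w,t)\ge c-Ct.$$
By the first bound, $\bar J$ is lower semicontinuous, also at $s=0$. By the second one, $\bar J(s,(w,t))\ge cs-Ct$. So the minimum over $s$ is attained and is a lower semicontinuous function of $\xi$. This function is also subadditive and positively homogeneous, and it vanishes at $0$. It is therefore the supremum of its continuous linear minorants. These are the $\kappa\in\cK$ such that
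$$J^*(\kappa):=\sup_\xi\{\langle\kappa,\xi\rangle-J(\xi)\}\le0.$$
In view of \eqref{defLambda}, both assertions follow once we show, for $\kappa=(\lambda,-\rho)$, that $J^*(\kappa)>0$ if and only if $\Lambda(\lambda)>\rho$.

Let $\zeta_n$ be the exit time of $Z$ from $\{|z|<n\}$, and let $\phi_n$ be the positive eigenfunction associated with $\Lambda^{(n)}(\lambda)$. It\^o's formula gives
\begin{equation}\label{FK}
\dE\Bigl[\phi_n(Z_s)\exp\bigl(\langle\lambda,G_s\rangle-\Lambda^{(n)}(\lambda)A_s\bigr);\ s<\zeta_n\Bigr]=\phi_n(0).
\end{equation}

\noindent$\bullet$ Suppose that $\Lambda^{(n)}(\lambda)>\rho$ for some $n$. Since $\tau$ is bounded below on the ball, \eqref{FK} shows that $\dE[e^{\langle\kappa,\Xi_s\rangle};\,|Z_s|\le n]$ grows exponentially. On the other hand, its growth rate is at most $J^*(\kappa)$, by the upper bound in Varadhan's lemma \cite[Section 4.3]{DeZ}. That bound applies because of \eqref{pinU}, Lemma \ref{tight} and the estimate $\dE\,e^{2\langle\kappa,\Xi_s\rangle}\le e^{Cs}$. Hence $J^*(\kappa)>0$.

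\noindent$\bullet$ Suppose that $J^*(\kappa)>0$. By \eqref{pinL}, there is $s_0$ such that
$$\inf_{|z|\le1}\dE_z\bigl[e^{\langle\kappa,\Xi_{s_0}\rangle};\ |Z_{s_0}|\le1\bigr]\ge3.$$
As $n\to\infty$, $\dP_z(\zeta_n\le s_0)\to0$ uniformly in $|z|\le1$. By the Cauchy-Schwarz inequality, for some $n\ge2$ the infimum is still at least $2$ when we add the condition $s_0<\zeta_n$. The Markov property then gives, for every integer $i\geq1$,
$$\dE\bigl[e^{\langle\kappa,\Xi_{is_0}\rangle};\ |Z_{is_0}|\le1,\ is_0<\zeta_n\bigr]\ge2^i.$$
If we had $\Lambda^{(n)}(\lambda)\le\rho$, \eqref{FK} would bound the left side by $\phi_n(0)/\min_{|z|\le1}\phi_n(z)$. Hence $\Lambda(\lambda)>\rho$.
\end{proof}

\section{Proofs of the LDPs for additive functionals}

The two clocks are linked by the change of variable $t=A_s$. For every interval $\mathcal I$ and all Borel sets $D$ and $N$,
\begin{equation}\label{clocks}
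\int_{\mathcal I}\dP(F_t\in D,\ Y_t\in N)\dd t=\int_0^\infty\dE\bigl[\tau(Z_s);\ G_s\in D,\ Z_s\in N,\ A_s\in\mathcal I\bigr]\dd s.
\end{equation}
The factor $\tau(Z_s)$ produces the term $\chi$ in the cost. We use (H3) only through its consequence
\begin{equation}\label{chi}
-\frac1T\log\tau(Ty)\longrightarrow\chi(y)\qquad\text{uniformly for bounded }y.
\end{equation}
For an excursion $\varphi$, we write $\xi(\varphi)=(w(\varphi),t(\varphi))$.

\subsection{The lower bound in Theorem \ref{thmF}}
Fix $w\in\cH$ and $\eps>0$. Let $\varphi$ be an excursion, set $\xi_0=(w,1)-\xi(\varphi)$, and suppose that $L=\cC(\varphi)+\Lambda^*(\xi_0)$ is finite. Let $0<\delta<1/2$.

By Proposition \ref{eigen}, $\Lambda^*(\xi_0)=\bar J(s_0,\xi_0)$ for some $s_0\ge0$. By \eqref{pinL},
\begin{equation}\label{low1}
\dP\bigl(\|\Xi_{s_0T}/T-\xi_0\|<\delta/2,\ |Z_{s_0T}|\le1\bigr)\ge e^{-T\Lambda^*(\xi_0)+o(T)}.
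\end{equation}
This is trivially true if $s_0=0$.

Next, start from a point $|z|\le1$. Apply on $[0,qT]$ the control
$$v_s=\sigma^{-1}(Z_s)\bigl(\dot\varphi(s/T)-b(Z_s)\bigr),$$
and no control on $[qT,qT+1]$. The integral $\int|v_s|^2\dd s$ has a deterministic bound, so this defines a law $\dQ$. Under $\dQ$, the process $Z_s-z-T\varphi(s/T)$ is a martingale on $[0,qT]$ with bracket $O(T)$. Hence $Z^T\to\varphi$ uniformly, in probability. Since $\varphi$ does not vanish on $(0,q]$, we have $h(Z_{sT})\to h^\infty(\varphi(s))$ in probability for every conical $h$ and every $s\in(0,q]$. By dominated convergence,
$$\frac1T\,\dE_\dQ\int|v_s|^2\dd s\longrightarrow\int_0^q|v_\varphi|^2\dd s,$$
and $(Z_s,\Xi_s)/T\to(\varphi(q),\xi(\varphi))$ in probability, uniformly for $s\in[qT,qT+1]$. These limits are uniform in $z$, because they hold for any choice of starting points $z=z_T$. By \eqref{chi} and \eqref{entropy}, the event
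$$\Bigl\{\|\Xi_s/T-\xi(\varphi)\|<\delta/2\ \text{ and }\ \tau(Z_s)\ge e^{-T(\chi(\varphi(q))+\delta)}\ \text{ for all }s\in[qT,qT+1]\Bigr\}$$
has $\dP_z$-probability at least $\exp(-\frac T2\int_0^q|v_\varphi|^2\dd s+o(T))$.

Combine this with \eqref{low1} by the Markov property. Then apply \eqref{clocks} with $\mathcal I=[(1-\delta)T,(1+\delta)T]$, keeping on the right only the unit interval which starts at $(s_0+q)T$. We find a time $t_T\in\mathcal I$ such that
$$\dP\bigl(\|F_{t_T}-Tw\|<\delta T\bigr)\ge e^{-T(L+\delta)+o(T)}.$$

It remains to replace $t_T$ by a prescribed time. Put $T'=(1+2\delta)T$, and apply Lemma \ref{delay} with $h=T'-t_T\in[\delta T,3\delta T]$ and $r=\eps T$. If $\delta(1+2\|w\|)<\eps$, we obtain
$$e^{-T(L+C\delta)+o(T)}\le\dP\bigl(\|F_{T'}/T'-w\|<3\eps\bigr)+e^{-c\eps^2T/(3\delta)}.$$
For small $\delta$ the last term is negligible, and $T'$ runs through all large times. Letting $\delta\to0$ and optimising over $\varphi$, we conclude that
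\begin{equation}\label{lower}
\liminf_{T\to\infty}\frac1T\log\dP\bigl(\|F_T/T-w\|<3\eps\bigr)\ge-R(w).
\end{equation}

\subsection{The upper bound in Theorem \ref{thmF}}
Fix $K>0$. For a path $x=(z,\xi)$ in $C([0,K];\dR^d\times\cK)$ with $x(0)=0$, set
$$\Pi_\delta(x)=-\limsup_{T\to\infty}\frac1T\log\dP\bigl(\|(Z^T,\Xi^T)-x\|_\infty<\delta\bigr),\qquad\Pi(x)=\sup_{\delta>0}\Pi_\delta(x).$$
We call the event in this formula the $\delta$-tube around $x$.

\begin{lem}\label{tube}
Suppose that $\Pi(x)<\infty$. Let $s_1\in[0,K]$, and let $s_0$ be the last zero of $z$ in $[0,s_1]$. Then $\varphi=z(s_0+\cdot)$ is an excursion on $[0,s_1-s_0]$, and
$$\xi(s_1)-\xi(s_0)=\bigl(w(\varphi),t(\varphi)\bigr),\qquad\Pi(x)\ge\Lambda^*(\xi(s_0))+\frac12\int_0^{s_1-s_0}|v_\varphi|^2\dd s.$$
\end{lem}

\begin{proof}
The $\delta$-tube is contained in the event
$$D_\delta=\bigl\{|Z^T(s_0)|<\delta,\ \|\Xi^T(s_0)-\xi(s_0)\|<\delta\bigr\}.$$
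By \eqref{pinU} and Proposition \ref{eigen},
\begin{equation}\label{first}
\lim_{\delta\to0}\,\limsup_{T\to\infty}\frac1T\log\dP(D_\delta)\le-\bar J(s_0,\xi(s_0))\le-\Lambda^*(\xi(s_0)).
\end{equation}
This settles the case $s_0=s_1$.

Otherwise, fix $s_2\in(s_0,s_1)$. The process $(Z,\Xi)$ has drift $\mathbf b=(b,f,\tau)$ and diffusion coefficient $\mathbf g=(\sigma,g,0)$, evaluated at $Z$. For $s\in[s_2,s_1]$, put
$$\Gamma^T(s)=\int_{s_2}^s\mathbf b^\infty(z(r))\dd r+\frac1T\int_{s_2T}^{sT}\mathbf g^\infty(z(r/T))\dd W_r.$$
This Gaussian process is independent of $D_\delta$. By Schilder's theorem for Gaussian measures on a separable Banach space \cite[Section 3.4]{DS}, it satisfies an LDP in the uniform norm. The good rate function, at a path $y$, is
$$\mathcal S(y)=\inf\Bigl\{\frac12\int_{s_2}^{s_1}|v|^2\dd r:\ y(s)=\int_{s_2}^s\bigl(\mathbf b^\infty(z)+\mathbf g^\infty(z)v\bigr)\dd r\ \text{ for all }s\Bigr\}.$$

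The path $z$ stays away from $0$ on $[s_2,s_1]$. On the tube and for large $T$, the coefficients $\mathbf b(Z_{rT})$ and $\mathbf g(Z_{rT})$ are therefore within $\omega(\delta)$ of $\mathbf b^\infty(z(r))$ and $\mathbf g^\infty(z(r))$ on that interval, where $\omega(\delta)>0$ tends to $0$ with $\delta$. So the increment of $(Z^T,\Xi^T)$ after $s_2$ differs from $\Gamma^T$ by a drift term and a martingale. On the tube, the drift term is at most $K\omega(\delta)$ and the bracket is at most $CK\omega(\delta)^2/T$.

Set $y=x-x(s_2)$ on $[s_2,s_1]$. By \eqref{mart}, for any $\eps>0$ and all small $\delta$, the probability of the tube is at most
$$\dP(D_\delta)\,\dP\bigl(\|\Gamma^T-y\|_\infty\le\eps\bigr)+2\exp\Bigl(-\frac{c\,\eps^2T}{K\omega(\delta)^2}\Bigr).$$
Let successively $T\to\infty$, $\delta\to0$ and $\eps\to0$. Using \eqref{first} and the lower semicontinuity of $\mathcal S$, we get $\Pi(x)\ge\Lambda^*(\xi(s_0))+\mathcal S(y)$. As $\sigma^\infty$ is invertible, the control in $\mathcal S(y)$ must be $\sigma^\infty(z)^{-1}(\dot z-b^\infty(z))$. The lemma follows on letting $s_2\downarrow s_0$, by monotone convergence and the continuity of $x$.
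\end{proof}

Fix $w\in\cH$ and a real number $L<R(w)$. Apply Lemma \ref{delay} with $r=\eps T$, integrate over $h\in[1,2]$, and use \eqref{clocks}. For large $T$, this gives
\begin{equation}\label{upper}
\begin{split}
\dP\bigl(\|F_T/T-w\|<\eps\bigr)\le{}&CT\int_0^K\dE\bigl[\tau(TZ^T(s));\ \|\Xi^T(s)-(w,1)\|\le4\eps\bigr]\dd s\\
&+C\int_{KT}^\infty\dP(A_s\le T+2)\dd s+Ce^{-c\eps^2T^2}.
\end{split}
\end{equation}
By Lemma \ref{occ}, we can choose $K$, independently of $\eps$, so that the second line is $O(e^{-LT})$. By Lemma \ref{tight}, there is a compact set $\mathcal X$ of paths starting from $0$ which contains $(Z^T,\Xi^T)$ outside an event of probability $O(e^{-LT})$.

For $x=(z,\xi)\in\mathcal X$, put
$$\chi_\delta(x)=\inf\bigl\{\chi(y):\ |y-z(s)|\le\delta\text{ and }\|\xi(s)-(w,1)\|\le2\delta\text{ for some }s\in[0,K]\bigr\},$$
with $\inf\emptyset=+\infty$. As $\delta\downarrow0$, by compactness of $[0,K]$, $\chi_\delta(x)$ increases to the infimum of $\chi(z(s))$ over the times $s$ at which $\xi(s)=(w,1)$. At each such time, Lemma \ref{tube} gives $\Pi(x)+\chi(z(s))\ge R(w)$. Hence there is $\delta_x>0$ such that
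$$\Pi_{\delta_x}(x)+\chi_{\delta_x}(x)>L.$$
Cover $\mathcal X$ by finitely many open balls with centres $x$ and radii $\delta_x$, and take $4\eps$ smaller than all these radii. By \eqref{chi}, each of the corresponding tubes contributes at most $e^{-LT+o(T)}$ to the first line of \eqref{upper}. So does the complement of $\mathcal X$, because $\tau$ is bounded. Consequently,
\begin{equation}\label{upper2}
\lim_{\eps\to0}\,\limsup_{T\to\infty}\frac1T\log\dP\bigl(\|F_T/T-w\|<\eps\bigr)\le-R(w).
\end{equation}

By \cite[Theorem 4.1.11]{DeZ}, the matching bounds \eqref{lower} and \eqref{upper2} show that $R$ is lower semicontinuous and that the weak LDP holds. Finally, $F_T/T$ is the first component of $\Xi^T(S_T/T)$, so it is exponentially tight by \eqref{clock} and Lemma \ref{tight}. The full LDP and the goodness of $R$ follow from \cite[Lemma 1.2.18]{DeZ}. \qed

\subsection{Proof of Theorem \ref{thmS} (i)}
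For the lower bound, repeat Section 5.1 with the trivial excursion $q=0$. Choose $n$ so that $Z$, started in the unit ball, stays in $N=\{|y|\le n\}$ for one unit of time with probability at least $1/2$. As $\tau$ is bounded below on $N$, we do not need \eqref{chi}. Keeping the set $N$ in \eqref{clocks} and in Lemma \ref{delay}, we obtain, for all $\eps>0$,
\begin{equation}\label{lowerS}
\liminf_{T\to\infty}\frac1T\log\dP\bigl(\|F_T/T-w\|<\eps,\ |Y_T|\le n\bigr)\ge-\Lambda^*(w,1).
\end{equation}
On this event $\gamma_T=T$, provided that $T\ge n^2$.

For the upper bound, let $L<\Lambda^*(w,1)$. Choose $K$ by \eqref{clock} so that $\dP(S_T>KT)=O(e^{-LT})$, and choose $\mathcal X$ as above. On $\{S_T\le KT\}$, the time $s=S_{\gamma_T}/T$ belongs to $[0,K]$, and
$$\Xi^T(s)=\frac{(F_{\gamma_T},\gamma_T)}T,\qquad|Z^T(s)|\le\frac1{\sqrt T},\qquad0\le1-\frac{\gamma_T}T\le K\sup_{|y|\ge\sqrt T}\tau(y).$$
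The last quantity tends to $0$ because $\tau^\infty=0$. So, for large $T$, the inequality $\|F_{\gamma_T}/T-w\|<\eps$ forces $(Z^T,\Xi^T)$ to come within $2\eps$ of the point $(0,w,1)$.

If $x\in\mathcal X$ passes through this point, Lemma \ref{tube} gives $\Pi_{\delta_x}(x)>L$ for some $\delta_x>0$. If it does not, let $2\delta_x$ be the distance from its range to the point. A finite covering, with $2\eps$ smaller than all the radii, now bounds $\dP(\|F_{\gamma_T}/T-w\|<\eps)$ by $O(e^{-LT})$. Exponential tightness and the conclusion follow as in Section 5.2. \qed

\section{Proofs of the LDPs for the estimators}

We prove Theorem \ref{thmMLE} and Theorem \ref{thmS} (ii) together. For the latter, replace $\ell_T$ by $\ell_{\gamma_T}$ and $R$ by $\wt R$, and keep only the trivial excursion.

\subsection{Affine families}
Assume (A). We claim that every $w$ with $R(w)<\infty$ is strictly concave. Otherwise, $e^*\nabla^2w\,e\ge0$ for some vector $e\ne0$. Now
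$$e^*\nabla^2\ell_T\,e=-\int_0^{S_T}k(Z_s)\dd s,$$
where $k=|u_{\theta+e}|^2$ is positive almost everywhere. By \eqref{lower}, or by \eqref{lowerS} in the case of $\wt R$, the probability in Lemma \ref{nondeg} is at least $e^{-TR(w)+o(T)}$ for every $\delta>0$. This contradicts that lemma and proves the claim.

The strictly concave polynomials form an open subset of $\cH$, on which the maximiser is continuous. The contraction principle for maps which are continuous at every point where the rate function is finite \cite[Theorem 4.2.1 and the remarks after it]{DeZ} gives the LDP, with good rate function
$$I(\eta)=\inf_{\cM_\eta}R=\inf\{R(w):\ \nabla w(\eta)=0\}.$$
By contraction again, the right side is the value at $0$ of the rate function of $\nabla\ell_T(\eta)/T$. Rate functions are unique, so we may compute it by applying Theorem \ref{thmF} directly to the score. Since $t(\varphi)=0$, this yields \eqref{Iaffine}. The formula for $\wt I$ follows in the same way from Theorem \ref{thmS} (i).

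\subsection{Compact families}
Assume (C). The set $\{(w,\eta)\in\cH\times\Theta:\ w\in\cM_\eta\}$ is closed, and $\Theta$ is compact. Hence $I$ has compact level sets, and $\bigcup_{\eta\in D}\cM_\eta$ is closed for every closed $D\subset\Theta$. This gives the upper bound.

For the lower bound, we must deal with functions that have several maximisers. Fix $\eta\in\Theta$ and apply the bounded control $u_\eta(Z)$, under which $Z$ has drift $b_\eta$. Lemma \ref{occ}, applied to this drift with a constant clock, shows that $Z$ is positive recurrent and that $Z_s/s\to0$ in probability. Its invariant probability $\pi$ has full support, by ellipticity. By the ergodic theorem,
$$\Xi_s/s\longrightarrow\xi_\eta=\bigl(\pi(f+gu_\eta),\pi(\tau)\bigr)$$
in probability, where $f$ and $g$ are the integrands of $\ell$. By \eqref{entropy} and \eqref{pinU}, $J(\xi_\eta)<\infty$. So $\bar w=\pi(f+gu_\eta)/\pi(\tau)$ satisfies $\Lambda^*(\bar w,1)<\infty$, by Proposition \ref{eigen}. Moreover, for every $\eta'\in\Theta$ other than $\eta$,
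$$\bar w(\eta)-\bar w(\eta')=\frac{\pi(|u_\eta-u_{\eta'}|^2)}{2\pi(\tau)}>0.$$

Now let $w\in\cM_\eta$ and $0<a<1$. The function $w_a=aw+(1-a)\bar w$ has $\eta$ as its only maximiser on $\Theta$. Replacing $\varphi$ by $a\varphi(\cdot/a)$ multiplies $\cC(\varphi)$, $w(\varphi)$ and $t(\varphi)$ by $a$. As $\Lambda^*$ is sublinear, we deduce that
$$R(w_a)\le aR(w)+(1-a)\Lambda^*(\bar w,1).$$
Given $\eps>0$, all the maximisers of a function close enough to $w_a$ lie within $\eps$ of $\eta$. Therefore
$$\liminf_{T\to\infty}\frac1T\log\dP(|\wh\theta_T-\eta|<\eps)\ge-aR(w)-(1-a)\Lambda^*(\bar w,1).$$
Letting $a\uparrow1$ and optimising over $w\in\cM_\eta$ gives the lower bound.

\subsection{The remaining assertions}
The trivial excursion shows that $R\le\wt R$, hence $I\le\wt I$. By Lemma \ref{occ},
$$\dP(\wt\theta_T\ne\wh\theta_T)\le\dP(|Y_T|>\sqrt T)=O(e^{-c\sqrt T}).$$

Suppose that $I(\eta)=0$ for some $\eta\ne\theta$. As $R$ is good, it vanishes at some $w\in\cM_\eta$. Since $\ell_T(\theta)=0$, it follows that $\dP(\ell_T(\eta)>-\delta T)=e^{o(T)}$ for every $\delta>0$. Write $\ell_T(\eta)=M_T-[M]_T/2$, where $[M]_T=\int_0^{S_T}|u_\eta(Z_s)|^2\dd s$. We have $S_T\ge T/\sup\tau$, so Lemma \ref{occ} gives $\dP([M]_T\le\eps T)\le Ce^{-cT}$ for some $\eps>0$. On the other hand, $\exp(M/2-[M]/8)$ is a supermartingale, whence
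$$\dP\bigl(\ell_T(\eta)>-\delta T,\ [M]_T>\eps T\bigr)\le e^{\delta T/2-\eps T/8}.$$
For $\delta<\eps/4$ this is a contradiction. A good rate function of probability measures vanishes somewhere, so $I(\theta)=0$. Theorems \ref{thmS} and \ref{thmMLE} are proved. \qed

\subsection{Proofs of Corollaries \ref{cor1} and \ref{cor2}}

\begin{proof}[Proof of Corollary \ref{cor1}]
Let $R$ now denote the rate function of the score at $\eta$, so that $I(\eta)=R(0)$. A nontrivial excursion has a constant sign. If it has length $q$ and ends at $\pm\sigma^\infty(\pm1)\,l$, with $l>0$, then $\int_0^qv_\varphi\dd s=\pm(l+m_\pm(\theta)q)$. Since $u_\eta^\infty(\pm1)=\mp(m_\pm(\eta)-m_\pm(\theta))$, its contribution to the score is
$$w_\pm(q,l)=-\bigl(l+m_\pm(\eta)q\bigr)\nabla m_\pm.$$
For given $q$ and $l$, the straight line has the least cost, namely
$$\cC_\pm(q,l)=\frac{(l+m_\pm(\theta)q)^2}{2q}+\chi_\pm l.$$
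Extend this formula to $l=0$, and set $\cC_\pm(0,0)=0$ and $\cC_\pm(0,l)=+\infty$ for $l>0$. Theorem \ref{thmF} gives $R=\min(R_+,R_-)$, with
$$R_\pm(w)=\inf_{q,l\ge0}\bigl\{\cC_\pm(q,l)+\Lambda_\eta^*(w-w_\pm(q,l),1)\bigr\}.$$
Indeed, including the pairs $(q,0)$ changes nothing: apply the lower semicontinuity of $R$ along $w+w_\pm(q,l)-w_\pm(q,0)$ as $l\downarrow0$.

The function $\cC_\pm$ is convex and positively homogeneous, and its level sets are compact because $m_\pm(\theta)>0$. The map $w_\pm$ is linear. Hence $R_\pm$ is convex and lower semicontinuous. Its Fenchel-Legendre transform at $\lambda$ is
$$\Lambda_\eta(\lambda)+\sup_{q,l\ge0}\bigl\{\lambda\cdot w_\pm(q,l)-\cC_\pm(q,l)\bigr\}.$$
The supremum is $0$ or $+\infty$. Setting $r=l/q$, we see that it is $0$ if and only if
$$r^2+2\bigl(m_\pm(\theta)+\chi_\pm-\mu\bigr)r+m_\pm(\theta)^2-2\mu\,m_\pm(\eta)\ge0\qquad\text{for all }r\ge0.$$
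This is condition \eqref{constraint}. The Fenchel-Moreau theorem gives $R_\pm(0)=I_\pm(\eta)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Let $U_*$ be the leading part of $U$ and $k+1$ its degree. It is a Lyapunov function for $-\theta\nabla U_*$, so Proposition \ref{examples} (i) applies. We use the coordinates of Appendix A and define $V$ by $V(|x|^kx)=U_*(x)$. The field $n(y)=\nabla U_*(y/|y|)$ does not vanish, by Euler's identity. It satisfies $n=\sigma^\infty\nabla V$ and $b^\infty_\eta=-\eta\,\sigma^\infty n$, where $\sigma^\infty$ is symmetric.

For a nontrivial excursion, put $l=V(\varphi(q))$ and $\bar q=\int_0^q|n(\varphi)|^2\dd s$. Differentiating $V(\varphi)$ gives $\int_0^qn(\varphi)\cdot v_\varphi\dd s=l+\theta\bar q$. Therefore
$$w_\eta(\varphi)=-(l+\eta\bar q),\qquad\cC(\varphi)\ge\frac{(l+\theta\bar q)^2}{2\bar q},$$
the inequality being that of Cauchy-Schwarz. Equality can be achieved for all $l,\bar q>0$. To see this, solve $\dot\varphi=(l/\bar q)\,\sigma^\infty n(\varphi)$ backwards from a point where $V=l$. The solution reaches $0$ in finite time, since $|n|$ is bounded below. The previous proof thus applies with $m_\pm(\eta)=\eta$ and $\chi_\pm=0$, and gives
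$$I(\eta)=\sup\bigl\{-\Lambda_\eta(-\mu):\ \max(\mu-\theta,0)^2\le\theta^2-2\mu\eta\bigr\}.$$

Up to terminal terms, $-\mu$ times the score is $\mu\int_0^T(\eta|\nabla U|^2-\frac12\Delta U)(X_t)\dd t$. Conjugating the generator of $X$ by $e^{\theta U}$, we find that $-\Lambda_\eta(-\mu)$ is the infimum of
$$\frac12\int_{\dR^d}\Bigl(|\nabla\psi|^2+\bigl((\theta^2-2\mu\eta)|\nabla U|^2+(\mu-\theta)\Delta U\bigr)\psi^2\Bigr)\dd x$$
over $\psi\in C_c^\infty$ with $\|\psi\|_2=1$. For $\eta<0$, this is nondecreasing in $\mu$. The largest admissible value is $\mu=2(\theta-\eta)$, which gives the stated formula for $I(\eta)$.

If the infimum stayed bounded as $\mu\to\infty$, there would be normalised functions $\psi_i$, bounded in $H^1$, with $\int|\nabla U|^2\psi_i^2\dd x\to0$. Since $|\nabla U|\to\infty$ at infinity, Rellich's theorem would provide a limit of norm one supported by the null set $\{\nabla U=0\}$. This is impossible, so $\wt I(\eta)=+\infty$.
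\end{proof}

\section*{Appendix A: Proof of Proposition \ref{examples}}

Translations of $\dR^d$ preserve (H1)--(H3), so we may ignore the normalisation $\Phi(X_0)=0$. We express all the coefficients in the variable $x$.

(i) With $\langle x\rangle=(1+|x|^2)^{1/2}$, take $\Phi(x)=\langle x\rangle^kx$ and $\tau=\langle x\rangle^{-2k}$. Then
$$D\Phi=\langle x\rangle^k\bigl(\mathrm{Id}+k\langle x\rangle^{-2}xx^*\bigr),$$
and $\tau D^2\Phi\to0$ at infinity. Let $P_\eta$ be the homogeneous part of degree $k$ of $\beta_\eta$. We obtain (H1) and (H3), with
$$\sigma^\infty(\omega)=(\mathrm{Id}+k\omega\omega^*)\Sigma,\qquad b_\eta^\infty(\omega)=(\mathrm{Id}+k\omega\omega^*)P_\eta(\omega),\qquad\tau^\infty=\chi=0.$$
By Rosier's theorem \cite{Ros}, an asymptotically stable continuous homogeneous vector field $P_\eta$ admits a homogeneous function $H$ of positive degree which is smooth and positive away from $0$ and satisfies $P_\eta\cdot\nabla H<0$ there. After taking a power, we may suppose that $H$ has degree $k+1$. Then $V(|x|^kx)=H(x)$ defines a function of degree one, and $b_\eta^\infty\cdot\nabla V=P_\eta\cdot\nabla H<0$ on the sphere. This is (H2).

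Finally, $b_\eta$ is an affine function of the coefficients of $\beta_\eta$, with conical coefficients, and a nonzero polynomial vanishes only on a null set. This gives (A) and (C).

(ii) For a smooth positive function $\varrho$ on $E$, take $\Phi'=1/\varrho$ and $\tau=\varrho^2/\Sigma^2$. Then
$$\sigma=1,\qquad b_\eta=\frac{\varrho\,\beta_\eta}{\Sigma^2}-\frac{\varrho'}2.$$
In the four models we choose, respectively,
$$\varrho(x)=\frac{2x}{1+x},\qquad x(1-x),\qquad\frac{x^{2\nu}}{1+x},\qquad\frac{x^{2\nu+1}}{1+x^3}.$$
In each case $1/\varrho$ fails to be integrable at both ends, so $\Phi$ is onto $\dR$, and $\tau$ tends to $0$ at both ends. The limits of $b_\eta$ give the stated values of $m_\pm$. Those of $-(\log\tau)/|\Phi|$ give $\chi_\pm$. For $\eta\ne\theta$, the function $\beta_\eta-\beta_\theta$ has finitely many zeros, so (A) holds. \qed

\section*{Appendix B: Proofs of Lemmas \ref{occ} to \ref{nondeg}}

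\subsection*{B.1. Proof of Lemma \ref{occ}}
Modify $V$ in the unit ball to make it nonnegative and $C^2$ on $\dR^d$. Its gradient is bounded and its Hessian tends to $0$ at infinity. So $\cL V\le-c_1<0$ outside a compact set, which implies positive recurrence \cite[Chapters 3 and 4]{Kh}.

Choose a closed ball, with centre $z_1$ and radius $r$, on which $k>0$. For $\phi(z)=e^{-N|z-z_1|^2}$,
$$\cL\phi=N\phi\,\bigl(2N|\sigma^*(z-z_1)|^2-\operatorname{tr}\sigma\sigma^*-2b\cdot(z-z_1)\bigr).$$
If $N$ is large, this is positive on $\{|z-z_1|\ge r\}$. For large $L$, the nonnegative function $V_1=V+L(1-\phi)$ therefore satisfies $\cL V_1\le-c_1+C_1k$ on $\dR^d$, for some constant $C_1$. If $\eps>0$ is such that $\eps|\sigma^*\nabla V_1|^2\le c_1$, then
$$\exp\Bigl(\eps V_1(Z_s)+\frac{\eps c_1s}2-\eps C_1\int_0^sk(Z_r)\dd r\Bigr)$$
is a supermartingale. Markov's inequality gives the first assertion.

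For small $\eps$, we also have $\cL e^{\eps V}\le-ce^{\eps V}$ outside a compact set. As $\tau$ is bounded, it follows that $\tau^{-1}\cL e^{\eps V}\le C-ce^{\eps V}$ everywhere. It\^o's formula and Fatou's lemma give $\dE\,e^{\eps V(Y_T)}\le e^{\eps V(0)}+C/c$. Finally, $V(y)\ge c|y|$ for $|y|\ge1$. \qed

\subsection*{B.2. Proof of Lemma \ref{tight}}
The drift of $(Z,\Xi)$ and the columns of its diffusion coefficient take their values in a compact subset of $\dR^d\times\cK$. Such a set is bounded in some Hilbert space $\cK_1$ which is compactly embedded in $\dR^d\times\cK$. Indeed, in an orthonormal basis the tails of its elements are uniformly small, so the coordinates can be given weights tending slowly to infinity.

In $\cK_1$, the finite variation part of $(Z^T,\Xi^T)$ is Lipschitz, uniformly in $T$. The bracket of the martingale part grows at rate at most $C/T$. For each $n\geq0$, divide $[0,K]$ into $2^n$ equal intervals. By \eqref{mart}, the probability that, for some $n$, the martingale has an increment of norm larger than $L2^{-n/3}$ over one of them is at most
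$$\sum_{n\ge0}2^{n+1}\exp\bigl(-cL^2T\,2^{n/3}\bigr)\le Ce^{-cL^2T}\qquad(L,T\ge1),$$
with constants depending on $K$. Outside this event, dyadic chaining shows that the path is $1/3$-H\"older in $\cK_1$, with constant $CL$. By the Arzel\`a-Ascoli theorem, the paths starting from $0$ with this property form a relatively compact subset of $C([0,K];\dR^d\times\cK)$. \qed

\subsection*{B.3. Proof of Lemma \ref{steer}}
Let $z_s=(1-s/h)z$. Choose the feedback control which changes the drift of $Z$ into $-z/h-\kappa(Z_s-z_s)$, where $\kappa=2\sup\operatorname{tr}\sigma\sigma^*$. The controlled equation does not explode, so Girsanov's theorem applies and defines a law $\dQ$. By It\^o's formula, $\dE_\dQ|Z_s-z_s|^2\le1/4$ for $s\le h$. Since $|v_s|\le C(1+|Z_s-z_s|)$, both $\dE_\dQ\int_0^h|v_s|^2\dd s$ and $\dE_\dQ\|\Xi_h\|$ are at most $C'h$. The event $\{|Z_h|\le1,\ \|\Xi_h\|\le4C'h\}$ thus has $\dQ$-probability at least $1/2$. We conclude by \eqref{entropy}. \qed

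\subsection*{B.4. Proof of Lemma \ref{nondeg}}
By \eqref{clock}, it suffices to work on $\{S_T\le KT\}$ for an arbitrary fixed $K$. Choose $n$ so that $\tau\le1/(2K)$ outside $\{|z|\le n\}$, and put $a=1/(4\sup\tau)$. Since $A_{S_T}=T$, the process $Z$ spends a time at least $2aT$ in this ball before $S_T$. If moreover $\int_0^{S_T}k(Z_s)\dd s\le a\eps T$, it spends a time at least $aT$ in
$$N_\eps=\{z:\ |z|\le n,\ k(z)\le\eps\}.$$
The Lebesgue measure $|N_\eps|$ tends to $0$ with $\eps$. Krylov's estimate for uniformly elliptic diffusions with bounded coefficients \cite[Chapter 2]{Kr} gives
$$\sup_z\,\dE_z\int_0^1\mathbf 1_{N_\eps}(Z_s)\dd s\le C|N_\eps|^{1/(d+1)}.$$
Given $L>0$, the right side is at most $1/(2L)$ for small $\eps$. Expanding the exponential and using the Markov property, as in Khasminskii's lemma, we get $\sup_z\dE_z\exp(L\int_0^1\mathbf 1_{N_\eps}(Z_s)\dd s)\le2$. The probability of spending a time $aT$ in $N_\eps$ before $KT$ is therefore at most $2^{KT+1}e^{-LaT}$. As $L$ is arbitrary, the lemma follows. \qed

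\section*{Appendix C: Proof of Proposition \ref{counter}}

Take $\sigma=1$, $b_\eta(y)=-\eta\tanh y$ and $\theta>0$. With $r(y)=(9+y^2)^{1/2}$, let
$$\tau(y)=\frac1{r(y)}\exp\bigl(-r(y)\sin^2\log\log r(y)\bigr).$$
Hypotheses (H1), (H2) and (A) hold, with $m_\pm(\eta)=\eta$.

For $i\in\{0,1\}$, choose $T_n\to\infty$ such that $\sin^2\log\log T_n=i$. Along $(T_n)$, and along every constant multiple of it, \eqref{chi} holds with $\chi(y)=i|y|$. The proofs of Theorems \ref{thmF} and \ref{thmMLE} and of Corollary \ref{cor1} use (H3) in no other way. So $(\wh\theta_{T_n})$ satisfies an LDP with speed $T_n$, and its rate function $I^{(i)}$ satisfies
$$I^{(i)}(0)=-\inf_{\mu\le2\theta+i}\Lambda_0(-\mu).$$

The score at $\eta=0$ is
$$-\int_0^{S_T}\tanh Z_s\dd Z_s=-\log\cosh Y_T+\frac12\int_0^{S_T}\frac{\mathrm{d}s}{\cosh^2Z_s}.$$
Thus $\Lambda_0$ is also the function $\Lambda$ of the last term alone. The map $\mu\mapsto\Lambda_0(-\mu)$ is convex, nonincreasing, and finite for $\mu\ge0$. By \eqref{lowerS} and Lemma \ref{nondeg}, applied to this last term, $\Lambda_0^*(0,1)=+\infty$. In other words, $\Lambda_0(-\mu)\to-\infty$ as $\mu\to\infty$. By convexity, $\Lambda_0(-\mu)$ is then strictly decreasing on $[0,\infty)$, and
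$$I^{(0)}(0)=-\Lambda_0(-2\theta)<-\Lambda_0(-2\theta-1)=I^{(1)}(0).$$
An LDP for the whole family $(\wh\theta_T)$ would hold along both sequences with one and the same rate function. This is impossible, because rate functions are unique. \qed

\end{document}
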